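\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Mean-Field Sparse Control of Cucker--Smale Systems\\ without Heavy Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean-field sparse optimal control of Fornasier, Piccoli and Rossi, a crowd is steered by finitely many leaders that keep a macroscopic weight as the crowd grows. We determine the price of removing this privilege for Cucker--Smale alignment: all $N$ agents have weight $1/N$, and the controls are unbounded. If the communication rate is regular and square integrable and $m=o(N)$ agents are controlled, a macroscopic effect in fixed time requires a total $L^1$ cost of order $N^2/m$. In dimension $d\ge2$ this order is attained, and the rescaled cost $\Gamma$-converges to a quadratic cost on divergence-free forces generated by closed curves. We then allow every agent to be controlled, under the sparsity penalty $\frac1N\sum_i\|u_i\|_{L^1}^p$, $0<p\le1$. For the rate $(1+r^2)^{-\beta}$, $\beta>0$, and $d\ge2$, the $\Gamma$-limit is the expected mean-field functional for all initial data if and only if $p>\max\{1/2,1-2\beta\}$. Below this exponent the expected mean-field problem can have no solution. For $\beta>1/4$ and $p=1/2$ we compute the $\Gamma$-limit, which contains a new term produced by agents of vanishing mass. Initial data are uniformly bounded, and limits are taken in the narrow topology, integrated in time.
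\end{abstract}

\noindent{\bf Keywords:} Sparse optimal control, mean-field limit, $\Gamma$-convergence, Cucker--Smale model, concave penalties, concentration.

\tableofcontents

\section{Introduction}

Consider $N$ identical agents in $\R^d$ that align their velocities according to the rule of Cucker and Smale \cite{CS} and are subject to external controls:
\begin{equation}\label{sys}
\begin{cases}
\dot x_i=v_i,\\[2pt]
\displaystyle\dot v_i=\frac1N\sum_{j=1}^N a(|x_i-x_j|)(v_j-v_i)+u_i,\qquad i=1,\dots,N,\quad t\in[0,T].
\end{cases}
\end{equation}
The standard communication rate is
\begin{equation}\label{csrate}
a(r)=(1+r^2)^{-\beta},\qquad\beta>0.
\end{equation}
With $H(x,v)=-a(|x|)v$ and the empirical measure $\mu_N(t)=\frac1N\sum_i\delta_{(x_i(t),v_i(t))}$, the interaction term is $H\star\mu_N(x_i,v_i)$. We call $\|u_i\|_1=\int_0^T|u_i|\,dt$ the \emph{fuel} spent on agent $i$. A control is \emph{sparse} when fuel is spent on few agents. For fixed $N$, such controls were studied by Caponigro, Fornasier, Piccoli and Tr\'elat \cite{CFPT}.

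Fornasier, Piccoli and Rossi \cite{FPR} identified the obstacle to letting $N\to\infty$. Sparse controls concentrate on a set that the limit distribution does not see, and they appear to lose their effect. Their image for this is a river steered with toothpicks. They therefore changed the model, adding $m$ leaders of weight $1/m$ each, with controls in a fixed compact set. For general locally Lipschitz kernels of linear growth, they proved that the resulting $L^1$-penalized problems $\Gamma$-converge to a control problem for an ODE coupled with a Vlasov equation. Controlled agents with a macroscopic influence are also the basis of later work on optimality conditions \cite{BFRS,BPTT,SDL}; see the survey \cite{Survey}.

A second line of research keeps the agents identical and prevents concentration. Fornasier and Solombrino \cite{FS} allow costs of linear growth, but only for locally Lipschitz feedback controls. Fornasier, Lisini, Orrieri and Savar\'e \cite{FLOS} allow arbitrary controls, but require a convex superlinear cost. Cavagnari, Lisini, Orrieri and Savar\'e \cite{CLOS} work with a compact set of control actions. These are the closest convergence results to ours. They cover more general interactions, and their hypotheses exclude the concentration described in \cite{FPR}.

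In this paper we return to \eqref{sys}, with equal weights and no bound on the controls, and ask how far the theory of \cite{FPR} extends. Our starting point is a lower bound on the fuel. Suppose that $a$ satisfies the regularity assumption (A) below and is square integrable, which for \eqref{csrate} means $\beta>1/4$. Theorem \ref{t-influence} gives
\begin{equation}\label{introlower}
\sup_{t\le T}D(\mu_N(t),\bar\mu_N(t))\le\frac CN\sum_{i=1}^N\|u_i\|_1^{1/2}.
\end{equation}
Here $\bar\mu_N$ is the uncontrolled evolution and $D$ is a distance for narrow convergence. Thus the influence of an agent grows at most like the \emph{square root} of its fuel, and $m$ agents need total fuel of order $N^2/m$ to have a macroscopic effect.

For $d\ge2$ this order is sharp. An agent that runs once around a closed curve $\gamma$ at high speed gives the crowd an impulse close to $N^{-1}f_\gamma(x)$, where
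\[
f_\gamma(x)=\oint_\gamma a(|x-y|)\,dy .
\]
Making $N$ turns costs fuel of order $N^2$. We shall show that this is the only mechanism at that scale. More precisely, if only $m=o(N)$ agents are controlled, then by Theorem \ref{t-few} the costs $\frac m{N^2}\sum_{k\le m}\|u_k\|_1$ $\Gamma$-converge to the minimal value of
\begin{equation}\label{introE}
\cE(f)^2=\int_0^T\|f(t,\cdot)\|_*^2\,dt
\end{equation}
under the constraint
\begin{equation}\label{vlasov}
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big[(H\star\mu+f(t,x))\mu\big]=0 .
\end{equation}
The norm $\|\cdot\|_*$ is generated by the fields $f_\gamma$, and it is finite only on divergence-free fields. This is the counterpart of the main theorem of \cite{FPR} for leaders of weight $1/N$. Notice that a cost which is $L^1$ in time has become quadratic in time.

Next we let the optimization select the controlled agents, through the problem
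\begin{equation}\label{introp}
\inf_u\ \int_0^TL(\mu_N(t))\,dt+\frac1N\sum_{i=1}^N\|u_i\|_1^p,\qquad0<p\le1 .
\end{equation}
Smaller values of $p$ favor sparser controls. One expects the limit to be the problem in which a typical agent pays the $p$-th power of its own fuel. For the rate \eqref{csrate} and $d\ge2$, Theorem \ref{t-critical} states that the control costs have this $\Gamma$-limit for all initial data if and only if
\begin{equation}\label{pc}
p>p_c:=\max\Big\{\frac12,\,1-2\beta\Big\}.
\end{equation}
For $p<p_c$ the expected limit problem can fail to have a solution. For $\beta>1/4$ and $p=1/2$, Theorem \ref{t-concave} identifies the true limit: the force $f$ of \eqref{vlasov} becomes available as a second control, at the price $\cE(f)$. A single agent suffices to produce this force, although no leader was built into the model.

We use the narrow topology because the fast agents carry a first moment that does not vanish. Accordingly $L$ is bounded and narrowly continuous; above the critical exponent it may also be the velocity variance. We do not identify the $\Gamma$-limit for $p<p_c$, nor for $p=p_c$ when $\beta\le1/4$, and we make no claim of sharpness for $d=1$.

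Several of our tools have known relatives. Lemma \ref{l-mor} is a version, for one forced trajectory, of the multiplier argument behind the moment lemmas of Lions and Perthame \cite{LP}. Fast periodic inputs are classical in control theory \cite{SL}. Superpositions of curves represent divergence-free fields in \cite{Smirnov} and convexify curvature energies in \cite{CP}. We separate concentrating agents from the others as in the biting lemma \cite{BC}. Finally, the idea of building a recovery sequence from trajectories of the limit, and absorbing the defect into the controls, is taken from \cite{FLOS}.

Section 2 proves the a priori estimates and the lower bound \eqref{introlower}. Section 3 introduces the norm $\|\cdot\|_*$ and shows that it gives the exact price of a force. Section 4 defines the limit dynamics and proves compactness. Section 5 contains the two $\Gamma$-convergence theorems, and Section 6 the examples showing that \eqref{pc} is sharp. An elementary lemma on oscillating fields is left to the Appendix.

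\section{The finite-dimensional dynamics}

The following assumptions hold throughout.
\begin{itemize}
\item[(A)] The function $a\colon[0,\infty)\to(0,1]$ is Lipschitz and nonincreasing, tends to $0$ at infinity, and satisfies $|a'|\le\Lambda a$ for a constant $\Lambda$.
\item[(I)] The initial data, which may depend on $N$, satisfy $|x_i^0|,|v_i^0|\le R$, and $\mu_N(0)$ converges narrowly to a probability measure $\mu^0$.
\end{itemize}
The rate \eqref{csrate} satisfies (A). We write $a(x)=a(|x|)$ for $x\in\R^d$, and note that
\begin{equation}\label{areg}
a(x-y)\le e^{\Lambda|x|}a(y),\qquad|a(x)-a(y)|\le\Lambda|x-y|\max\{a(x),a(y)\}.
\end{equation}
The controls are arbitrary elements of $L^1(0,T;\R^d)$, and $\|\cdot\|_q$ is the norm of $L^q(0,T)$. The interaction is locally Lipschitz with linear growth, so \eqref{sys} has a unique Carath\'eodory solution. In this section $C$ denotes constants depending only on $d,a,R,T$.

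The influence of an agent will be measured by the increasing function
\[
\omega(s)=\Big(s\int_0^sa(r)^2\,dr\Big)^{1/2}.
\]
The ratio $\omega(s)/s$ is at most $1$, is nonincreasing, and tends to $0$. Hence $\omega$ is subadditive and $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$. Moreover,
\begin{equation}\label{omega}
\omega(1)\min\{s,\sqrt s\}\le\omega(s)\le\|a\|_{L^2(0,\infty)}\sqrt s .
\end{equation}
From now on ``$a\in L^2$'' means $a\in L^2(0,\infty)$.

A \emph{path} is a Lipschitz curve $z$ in $\R^d$, defined on a compact interval, whose derivative has bounded variation. We set
\[
A(z)=\|\dot z\|_\infty+\operatorname{Var}(\dot z).
\]

\begin{lemma}\label{l-mor}
Let $w\colon[0,\infty)\to[0,\infty)$ be continuous and nonincreasing, and let $z$ be a path on $I$ with $|z|\le\rho$. Then
\[
\int_Iw(|z|)^2|\dot z|^2\,dt\le2d\,A(z)\int_0^\rho w(r)^2\,dr .
\]
\end{lemma}

\begin{proof}
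Let $W(s)=\int_0^sw(|r|)^2dr$ for $s\in\R$. For each coordinate $z_l$ we have $w(|z|)\le w(|z_l|)$. Integration by parts gives
\[
\int_Iw(|z_l|)^2\dot z_l^2\,dt=\big[W(z_l)\dot z_l\big]_{\partial I}-\int_IW(z_l)\,d\dot z_l\le W(\rho)\big(2\|\dot z\|_\infty+\operatorname{Var}(\dot z)\big).
\]
It remains to sum over $l$.
\end{proof}

For two paths $x,x'$ on $[0,T]$, let
\[
b[x,x']=a(x-x')(\dot x'-\dot x)\in L^1(0,T;\R^d)
\]
be the force that $x'$ exerts on $x$. Then \eqref{sys} reads $\dot v_i=b_i+u_i$, with $b_i=\frac1N\sum_jb[x_i,x_j]$. If $|x(0)|,|x'(0)|\le R$, we apply Lemma \ref{l-mor} to $z=x-x'$ with $\rho=2R+TA(z)$. The Cauchy--Schwarz inequality and the properties of $\omega$ yield
\begin{equation}\label{pair}
\|b[x,x']\|_1\le C\big(1+\omega(A(x))+\omega(A(x'))\big).
\end{equation}

We shall sometimes prescribe $W^{2,1}$ paths for a few agents, solve the equations of the others with zero control, and then define $u_k=\ddot x_k-b_k$ for the former. The next statement is worded so as to cover this situation too.

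\begin{proposition}\label{p-apriori}
Consider a solution of \eqref{sys} and numbers $K_i\ge\min\{\|u_i\|_1,\|\dot v_i\|_1\}$. Put $S=\frac1N\sum_i\omega(K_i)$. Then, for every $i$,
\[
A(x_i)\le C(1+K_i+S),\qquad\|b_i\|_1\le C(1+\omega(K_i)+S).
\]
\end{proposition}

\begin{proof}
Let $A_i=A(x_i)<\infty$ and $S'=\frac1N\sum_j\omega(A_j)$. By \eqref{pair},
\[
\|b_i\|_1\le C(1+\omega(A_i)+S').
\]
Also $A_i\le R+2\|\dot v_i\|_1\le R+2K_i+2\|b_i\|_1$. Since $\omega(s)=o(s)$, the term $\omega(A_i)$ can be absorbed, and $A_i\le C(1+K_i+S')$. Applying $\omega$ and averaging, we get $S'\le C(1+S+\omega(S'))$. A second absorption gives $S'\le C(1+S)$, and both estimates follow.
\end{proof}

Unless stated otherwise, we write from now on
\[
K_i=\|u_i\|_1,\qquad S_N=\frac1N\sum_{i=1}^N\omega(K_i).
\]
We metrize narrow convergence on the space $\cP(\R^{2d})$ of probability measures by
\[
D(\mu,\mu')=\inf_\pi\int\min\{1,|z-z'|\}\,d\pi(z,z'),
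\]
where $\pi$ runs over the couplings of $\mu$ and $\mu'$.

\begin{theorem}\label{t-influence}
Let $\bar\mu_N$ be the empirical measure of the uncontrolled solution with the same initial data. For all $N$ and all controls,
\[
\sup_{t\le T}D(\mu_N(t),\bar\mu_N(t))\le\frac CN\sum_{i=1}^N\omega(\|u_i\|_1).
\]
In particular, suppose that $a\in L^2$, that at most $m$ agents are controlled, and that the left-hand side is at least $\delta$. Then $\sum_i\|u_i\|_1\ge C^{-1}\delta^2N^2/m$.
\end{theorem}

\begin{proof}
As $D\le1$, we may assume $S_N\le1$. Let $P=\{i:K_i\le1\}$. Its complement has at most $NS_N/\omega(1)$ elements. By Proposition \ref{p-apriori}, the states $(x_i,v_i)$ with $i\in P$ are bounded by $C$, and so are all the uncontrolled states $(\bar x_i,\bar v_i)$.

Put $e_i=|x_i-\bar x_i|+|v_i-\bar v_i|$. For $i,j\in P$ we have
\[
|b[x_i,x_j]-b[\bar x_i,\bar x_j]|\le C(e_i+e_j).
\]
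For $i\in P$ and $j\notin P$, \eqref{pair} and Proposition \ref{p-apriori} give
\[
\|b[x_i,x_j]\|_1+\|b[\bar x_i,\bar x_j]\|_1\le C\omega(K_j).
\]
Finally, $K_i\le C\omega(K_i)$ for $i\in P$, by \eqref{omega}. Hence $e=\frac1N\sum_{i\in P}e_i$ satisfies $e(t)\le CS_N+C\int_0^te$, and Gronwall's lemma gives $e\le CS_N$. Coupling agents with the same index proves the first claim.

The second claim follows from
\begin{equation}\label{csm}
\frac1N\sum_{k=1}^m\sqrt{K_k}\le\Big(\frac m{N^2}\sum_{k=1}^mK_k\Big)^{1/2}
\end{equation}
and \eqref{omega}.
\end{proof}

\section{The forces generated by fast agents}

A \emph{field} is a map $f\colon[0,T]\times\R^d\to\R^d$ that is integrable in $t$ and continuous in $x$. We write $f_N\rightharpoonup f$ if
\[
\int_0^tf_N(s,\xi)\,ds\to\int_0^tf(s,\xi)\,ds\qquad\text{for all }t\in[0,T]\cap\Q,\ \xi\in\Q^d .
\]
A sequence of fields is \emph{tame} if there are functions $g_N$, bounded in $L^2(0,T)$, such that for all $r>0$ and $|x|,|x'|\le r$,
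\begin{equation}\label{tame}
|f_N(t,x)|\le e^{\Lambda r}g_N(t),\qquad|f_N(t,x)-f_N(t,x')|\le\Lambda e^{\Lambda r}g_N(t)|x-x'| .
\end{equation}
By Lemma \ref{l-tame} in the Appendix, tame sequences have convergent subsequences, and one can pass to the limit in their integrals along uniformly convergent curves.

In the rest of this section we assume $a\in L^2$. With $C_0=2\sqrt d\,\|a\|_{L^2}$, Lemma \ref{l-mor} shows that every path $y$ on an interval $I$ satisfies
\begin{equation}\label{l2}
\int_Ia(x-y)^2|\dot y|^2\,dt\le\tfrac12C_0^2A(y)\qquad\text{for all }x\in\R^d .
\end{equation}
The fields that interest us have the form
\begin{equation}\label{fN}
f_N(t,x)=\frac1N\sum_{j\in Q_N}a(x-x_j(t))\,\dot x_j(t),\qquad Q_N\subset\{1,\dots,N\}.
\end{equation}
They form a tame sequence whenever $\frac1N\sum_{j\in Q_N}A(x_j)^{1/2}$ is bounded. Indeed, by \eqref{areg} and \eqref{l2} we can take $g_N=\frac1N\sum_{j\in Q_N}a(x_j)|\dot x_j|$.

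\begin{definition}
A \emph{loop} is a nonconstant periodic curve $\gamma\in W^{2,1}_{\rm loc}(\R;\R^d)$ together with a period $\tau$. Its \emph{force} and its \emph{price} are
\[
f_\gamma(x)=\int_0^\tau a(x-\gamma)\dot\gamma\,dt,\qquad c(\gamma)=\Big(\tau\int_0^\tau|\ddot\gamma|\,dt\Big)^{1/2}.
\]
Let $\cB$ be the closed convex hull of the functions $f_\gamma/c(\gamma)$ in $C(\R^d;\R^d)$, for locally uniform convergence. For $h\in C(\R^d;\R^d)$ and for a field $f$, we set
\[
\|h\|_*=\inf\{\lambda>0:h\in\lambda\cB\}\in[0,\infty],\qquad\cE(f)=\Big(\int_0^T\|f(t,\cdot)\|_*^2\,dt\Big)^{1/2}.
\]
\end{definition}

Both $f_\gamma$ and $c(\gamma)$ are invariant under rescaling of time. Reversing time changes the sign of $f_\gamma$, so $\cB$ is symmetric. Since $\dot\gamma$ has mean zero, $A(\gamma)\le2\int_0^\tau|\ddot\gamma|$ on one period. Thus \eqref{l2} gives $\int_0^\tau a(x-\gamma)|\dot\gamma|\le C_0c(\gamma)$. Using \eqref{areg}, we obtain
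\begin{equation}\label{starbound}
\sup|h|\le C_0\|h\|_*,\qquad\operatorname{Lip}(h)\le2\Lambda C_0\|h\|_* .
\end{equation}
In particular $\cB$ is compact. Its elements are divergence-free, since $\operatorname{div}f_\gamma=-\int_0^\tau\frac d{dt}a(x-\gamma)\,dt=0$ in the sense of distributions. If $d=1$, then $\cB=\{0\}$.

We need a dual description of the norm. Let $\Sigma$ be the countable set of functionals
\[
\langle\sigma,h\rangle=\sum_l\sigma_l\cdot h(\xi_l),
\]
with finitely many terms and $\sigma_l,\xi_l\in\Q^d$. Put $q(\sigma)=\max_{h\in\cB}\langle\sigma,h\rangle\ge0$. We claim that
\begin{equation}\label{dual}
\|h\|_*^2=\sup_{\sigma\in\Sigma}\big(2\langle\sigma,h\rangle-q(\sigma)^2\big).
\end{equation}
The inequality ``$\ge$'' follows from $\langle\sigma,h\rangle\le q(\sigma)\|h\|_*$ when $\|h\|_*$ is finite. Conversely, let $0<\lambda<\|h\|_*$. After restriction to $\Q^d$, the set $\lambda\cB$ is compact and convex for the product topology and does not contain $h$. The Hahn--Banach theorem, followed by a small change of the coefficients, gives $\sigma\in\Sigma$ with $\langle\sigma,h\rangle>\lambda q(\sigma)$. Optimizing over rational multiples of $\sigma$ shows that the supremum is at least $\lambda^2$.

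By \eqref{dual}, the integrand defining $\cE$ is measurable, and
\begin{equation}\label{dualE}
\cE(f)^2=\sup_{\sigma(\cdot)}\int_0^T\big(2\langle\sigma(t),f(t,\cdot)\rangle-q(\sigma(t))^2\big)\,dt,
\end{equation}
where $\sigma(\cdot)$ runs over the $\Sigma$-valued step functions. To see this, take the maximum in \eqref{dual} over the first $n$ elements of $\Sigma$, starting with $0$. Approximate the sets on which each element is optimal by finite unions of intervals, and let $n\to\infty$ by monotone convergence.

The next lemma says that, to leading order, no path is more efficient than the loops. The point is to close the path at times when it is slow and not too far away, so that closing it costs little.

\begin{lemma}\label{l-close}
For $\sigma\in\Sigma$ let $\varphi(y)=\sum_la(\xi_l-y)\sigma_l$. For every $\eps>0$ there is $C_{\sigma,\eps}$ such that, for all $y\in W^{2,1}(0,T;\R^d)$ and all compact intervals $I\subset[0,T]$,
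\[
\int_I\varphi(y)\cdot\dot y\,dt\le q(\sigma)\Big(|I|\int_I|\ddot y|\,dt\Big)^{1/2}+\eps A(y)^{1/2}+C_{\sigma,\eps}.
\]
\end{lemma}

\begin{proof}
By \eqref{areg}, $|\varphi|\le C_\sigma a$. Write $A=A(y)$. The left-hand side is at most $C_\sigma TA$, so it suffices to obtain an error $o(\sqrt A)$ as $A\to\infty$, uniformly in $y$ and $I$. For $A\ge1$ put
\[
\rho=A^{3/4},\qquad\eta=A^{-1/8},\qquad\delta=\max\{a(\rho),\eta\},
\]
and consider the closed set $\mathcal T=\{t\in I:|y(t)|\le\rho,\ |\dot y(t)|\le\rho\}$.

Let $t\in I\setminus\mathcal T$. If $a(y(t))>\delta$, then $|y(t)|<\rho$, and therefore $|\dot y(t)|>\rho$. Thus, on $I\setminus\mathcal T$,
\[
a(y)|\dot y|\le\min\{a(y),\delta\}|\dot y|+\frac{a(y)^2|\dot y|^2}{\delta\rho}.
\]
Lemma \ref{l-mor}, applied with $w=\min\{a,\delta\}$ and with $w=a$, gives
\begin{equation}\label{badtimes}
\int_{I\setminus\mathcal T}a(y)|\dot y|\,dt\le C\|\min\{a,\delta\}\|_{L^2}\sqrt A+CA^{3/8}=o(\sqrt A),
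\end{equation}
because $\delta\to0$. If $\mathcal T$ is empty, we are done.

Otherwise let $t_1=\min\mathcal T$ and $t_2=\max\mathcal T$. Let $z$ be the cubic polynomial on $[0,\eta]$ that leads from the state $(y,\dot y)(t_2)$ to the state $(y,\dot y)(t_1)$. Then $|\dot z|\le C\rho/\eta$ and $|\ddot z|\le C\rho/\eta^2$, so $A(z)\le CA^{7/8}$. By \eqref{l2},
\[
\int_0^\eta a(z)|\dot z|\,dt\le CA^{3/8}.
\]
Following $y|_{[t_1,t_2]}$ and then $z$, we obtain a closed curve $\gamma$, which is either constant or a loop. It satisfies
\[
c(\gamma)^2\le(|I|+\eta)\Big(\int_I|\ddot y|+CA^{7/8}\Big)\le|I|\int_I|\ddot y|+CA^{7/8}.
\]
Since $I\setminus[t_1,t_2]\subset I\setminus\mathcal T$, we conclude from \eqref{badtimes} that
\[
\int_I\varphi(y)\cdot\dot y\,dt=\langle\sigma,f_\gamma\rangle+o(\sqrt A)\le q(\sigma)c(\gamma)+o(\sqrt A).
\]
The bound on $c(\gamma)$ completes the proof.
\end{proof}

From here on, constants may also depend on the sequence under consideration, but never on $N$ or on the index of an agent. Statements about sequences apply equally to subsequences.

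\begin{proposition}\label{p-lower}
Let $a\in L^2$. Consider solutions of \eqref{sys} with $\sup_NS_N<\infty$, and sets $Q_N$ with $|Q_N|/N\to0$. Then the fields \eqref{fN} form a tame sequence. If $f_N\rightharpoonup f$, then
\[
\cE(f)\le\ell:=\liminf_{N\to\infty}\frac1N\sum_{j\in Q_N}\sqrt{K_j}.
\]
\end{proposition}

\begin{proof}
By \eqref{omega} and Proposition \ref{p-apriori}, the averages $\frac1N\sum_j\sqrt{K_j}$ and $\frac1N\sum_jA(x_j)^{1/2}$ are bounded. This gives tameness. The same proposition gives
\[
\|\dot v_j\|_1^{1/2}\le\sqrt{K_j}+C(1+K_j^{1/4}),
\]
and $\frac1N\sum_{j\in Q_N}(1+K_j^{1/4})\le C(|Q_N|/N)^{1/2}\to0$ by the Cauchy--Schwarz inequality.

Let $\sigma(\cdot)$ be a step function with $n$ steps, and let $\Theta=\|q(\sigma(\cdot))\|_2$. We apply Lemma \ref{l-close} to $x_j$ on each step and sum over the steps, using the Cauchy--Schwarz inequality. This gives
\[
\int_0^T\langle\sigma(t),f_N(t,\cdot)\rangle\,dt\le\frac1N\sum_{j\in Q_N}\Big(\Theta\|\dot v_j\|_1^{1/2}+n\eps A(x_j)^{1/2}+C_{\sigma(\cdot),\eps}\Big).
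\]
Letting $N\to\infty$ and then $\eps\to0$, we get $\int_0^T\langle\sigma,f\rangle\le\Theta\ell$. Since $2\Theta\ell-\Theta^2\le\ell^2$, the claim follows from \eqref{dualE}.
\end{proof}

This lower bound is attained, including its constant.

\begin{proposition}\label{p-upper}
Let $a\in L^2$, $\cE(f)<\infty$ and $1\le m_N=o(N)$. Put $\lambda_N=N/m_N$ and $Q_N=\{1,\dots,m_N\}$. There are $W^{2,1}$ paths $x_k$, $k\in Q_N$, with the initial data of {\rm(I)}, such that
\[
\max_{k\in Q_N}\|\ddot x_k\|_1\le\lambda_N^2\big(\cE(f)^2+o(1)\big),
\]
and such that the fields \eqref{fN} form a tame sequence with $f_N\rightharpoonup f$.
\end{proposition}

\begin{proof}
We first approximate $f$ by fields that use one loop at a time. Divide $[0,T]$ into $n$ equal intervals $I$, and let $f_I$ be the time average of $f$ on $I$. By \eqref{dual},
\[
|I|\,\|f_I\|_*^2\le\int_I\|f(t,\cdot)\|_*^2\,dt .
\]
Choose a finite convex combination $\sum_l\pi_lf_{\gamma_l}/c(\gamma_l)$ whose product with $\|f_I\|_*$ is within $1/n$ of $f_I$ on the ball $B(0,n)$. On consecutive subintervals of $I$ of lengths $\pi_l|I|$, define
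\[
f^n(t,\cdot)=\|f_I\|_*\,f_{\gamma_l}/c(\gamma_l).
\]
For $|\xi|\le n$, the time primitives of $f^n(\cdot,\xi)$ and $f(\cdot,\xi)$ differ by at most $T/n+2C_0\cE(f)\sqrt{T/n}$, by \eqref{starbound}. Hence $f^n\rightharpoonup f$. After renumbering, $f^n=\theta_lf_{\gamma_l}$ on the intervals $[t_l,t_{l+1})$ of a finite partition, where $\theta_l\ge0$, the loops have period $1$, and
\[
\sum_l(t_{l+1}-t_l)\,\theta_l^2c(\gamma_l)^2\le\cE(f)^2 .
\]

Now fix $n$ and let $\lambda=\lambda_N$ be large. For every $k\in Q_N$ put
\[
x_k(t)=\gamma_l(\lambda\theta_lt)\qquad\text{for }t\in[t_l+1/\lambda,t_{l+1}].
\]
Fill the gaps $[t_l,t_l+1/\lambda]$ with cubic polynomials matching positions and velocities, starting from $(x_k^0,v_k^0)$ in the first gap. In each gap the speed is $O(\lambda)$ and the acceleration is $O(\lambda^2)$. A gap therefore contributes $O(1)$ to the length and $O(\lambda)$ to $\|\ddot x_k\|_1$. The same is true of an incomplete turn around a loop. Counting complete turns, we find
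\begin{gather*}
\|\ddot x_k\|_1=\lambda^2\sum_l(t_{l+1}-t_l)\theta_l^2c(\gamma_l)^2+O(\lambda),\\
\frac1\lambda\int_0^ta(\xi-x_k)\dot x_k\,ds=\int_0^tf^n(s,\xi)\,ds+O(1/\lambda).
\end{gather*}
The constants depend on $n$, but not on $k,t,\xi$. Letting $n=n(N)$ tend to infinity slowly enough gives the bound on $\|\ddot x_k\|_1$ and the convergence $f_N\rightharpoonup f$. Tameness follows from $A(x_k)\le C\lambda_N^2$.
\end{proof}

\section{The mean-field dynamics}

Since fuel is charged agent by agent, we describe the limit through the trajectory of a typical agent. Its control is recorded by the primitive $U$, which may have jumps. For $U\in L^1(0,T;\R^d)$, let $\|U\|$ be the total variation on $(-\infty,T)$ of its extension by zero to negative times. If $U(t)=\int_0^tu$, then $\|U\|=\|u\|_1$. The functional $\|\cdot\|$ is lower semicontinuous on $L^1$ and has compact sublevel sets. The same holds for $A(X)$ as a functional of $\dot X$.

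\begin{definition}\label{d-traj}
Let $f$ be a field with $\cE(f)<\infty$; if $a\notin L^2$, only $f=0$ is allowed. A \emph{mean-field trajectory with force $f$} is a random variable $Z=(x^0,v^0,U,V)$ with values in $\R^{2d}\times L^1\times L^1$ such that, with $X(t)=x^0+\int_0^tV$:
\begin{itemize}
\item[(i)] $(x^0,v^0)$ has law $\mu^0$;
\item[(ii)] $X$ is almost surely a path, and $\EE\,\omega(A(X))<\infty$;
\item[(iii)] almost surely, for almost every $t$,
\begin{equation}\label{mf}
V(t)=v^0+U(t)+\int_0^t\Big(\EE'b[X,X'](s)+f(s,X(s))\Big)\,ds .
\end{equation}
\end{itemize}
Here $\EE'$ is the expectation over an independent copy $X'$ of $X$. We say that $Z$ \emph{represents} the curve $\mu(t)=\operatorname{Law}(X(t),V(t))$.
\end{definition}

The velocity need not have a finite first moment. Nevertheless $b[X,X']\in L^1$ depends continuously on $(Z,Z')$, and $\EE'b[X,X']$ is a well-defined Bochner integral by \eqref{pair} and (ii). From \eqref{mf}, \eqref{pair} and \eqref{starbound} we obtain
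\begin{equation}\label{UA}
\|U\|\le C(1+A(X)),\qquad A(X)\le C(1+\|U\|),
\end{equation}
where $C$ is deterministic and depends on $f$ and on the law of $Z$. For the second inequality one absorbs $\omega(A(X))$, as in Proposition \ref{p-apriori}.

Our state space $\cX$ consists of the measurable curves $\mu\colon[0,T]\to\cP(\R^{2d})$, up to equality almost everywhere, with the distance $\int_0^TD(\mu(t),\mu'(t))\,dt$.

\begin{lemma}\label{l-unique}
For a given $f$, all mean-field trajectories with $U=0$ represent the same curve. We denote it by $\mu^f$. It is a solution of \eqref{vlasov} with datum $\mu^0$ and uniformly bounded support.
\end{lemma}

\begin{proof}
This is Dobrushin's argument \cite{Dob}. By \eqref{UA}, $(X,V)$ is bounded by a deterministic constant. By \eqref{mf}, the represented curve is $\mu(t)=(\Phi_t)_\sharp\mu^0$, where $\Phi$ is the flow of $(v,H\star\mu+f)$. Hence it solves \eqref{vlasov}. For two such curves, let $e(t)$ be the largest distance between their flows on the support of $\mu^0$. Since $H$ is locally Lipschitz, \eqref{starbound} gives
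\[
e(t)\le C\int_0^t(1+\|f(s,\cdot)\|_*)\,e(s)\,ds .
\]
Therefore $e=0$.
\end{proof}

\begin{proposition}\label{p-compact}
Consider solutions of \eqref{sys} with $\sup_NS_N<\infty$. Let $Q_N$ be sets with $|Q_N|/N\to0$, empty if $a\notin L^2$, such that
\begin{equation}\label{ui}
\lim_{M\to\infty}\limsup_{N\to\infty}\frac1N\sum_{i\notin Q_N,\ K_i>M}\omega(K_i)=0 .
\end{equation}
Then, along a subsequence, the fields \eqref{fN} converge to a field $f$, and $\mu_N$ converges in $\cX$ to a curve represented by a mean-field trajectory with force $f$. Along this subsequence,
\begin{equation}\label{fatou}
\EE\,\psi(\|U\|)\le\liminf_{N\to\infty}\frac1N\sum_{i\notin Q_N}\psi(K_i)
\end{equation}
for every continuous nondecreasing $\psi\ge0$.
\end{proposition}

\begin{proof}
By Proposition \ref{p-lower} and Lemma \ref{l-tame}, we may assume $f_N\rightharpoonup f$ with $\cE(f)<\infty$. If the sets $Q_N$ are empty, then $f_N=f=0$.

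Choose $i$ uniformly at random outside $Q_N$, and set
\[
Z^N=(x^{0,N},v^{0,N},U^N,V^N)=\Big(x_i^0,\,v_i^0,\,\int_0^\cdot u_i,\,v_i\Big),\qquad K^N=K_i .
\]
We have $\|U^N\|=K^N$ and $A(X^N)\le C(1+K^N)$, while $\EE\,\omega(K^N)$ is bounded. Hence the laws of $(Z^N,K^N)$ are tight. By the theorems of Prokhorov and Skorokhod \cite[Chapter 11]{Dudley}, we may assume that $(Z^N,K^N)\to(Z,K)$ almost surely.

Lower semicontinuity gives $\|U\|\le K$ and $A(X)\le C(1+K)$. Fatou's lemma then gives \eqref{fatou} and condition (ii) of Definition \ref{d-traj}. Condition (i) follows from (I).

System \eqref{sys} reads
\[
V^N(t)=v^{0,N}+U^N(t)+\int_0^t\Big(\big(1-\tfrac{|Q_N|}N\big)\EE'b[X^N,(X^N)']+f_N(s,X^N)+r^N\Big)\,ds,
\]
with $|r^N|\le|V^N||Q_N|/N$. Fix a sample point at which $(Z^N,K^N)$ converges. Then $b[X^N,(X^N)']\to b[X,X']$ in $L^1$, almost surely with respect to the independent copy. By \eqref{pair}, the norm of this term is at most
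\[
C\big(1+\omega(K^N)+\omega((K^N)')\big),
\]
which is uniformly integrable with respect to that copy by \eqref{ui}. Vitali's theorem lets us pass to the limit in the interaction. Lemma \ref{l-tame} applies to the term with $f_N$, because $X^N\to X$ uniformly. This proves \eqref{mf}.

Finally, if $\mu$ is the curve represented by $Z$, then
\[
\int_0^TD(\mu_N,\mu)\,dt\le T\frac{|Q_N|}N+\EE\int_0^T\min\{1,|X^N-X|+|V^N-V|\}\,dt\to0 .\qedhere
\]
\end{proof}

In particular, the uncontrolled curves $\bar\mu_N$ converge in $\cX$ to the curve $\mu^f$ with $f=0$, which we call $\bar\mu$. We now show that every force of finite cost can be produced by a vanishing fraction of the agents.

\begin{proposition}\label{p-realize}
Let $a\in L^2$, $\cE(f)<\infty$ and $1\le m_N=o(N)$. Then $\mu^f$ exists, and there are controls with $u_i=0$ for $i>m_N$ such that
\[
\mu_N\to\mu^f\ \text{ in }\cX,\qquad\max_{k\le m_N}\|u_k\|_1\le\frac{N^2}{m_N^2}\big(\cE(f)^2+o(1)\big).
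\]
\end{proposition}

\begin{proof}
Let the first $m_N$ agents follow the paths of Proposition \ref{p-upper}, and leave the others uncontrolled. Apply Proposition \ref{p-apriori} with the numbers $\|\ddot x_k\|_1$ for $k\le m_N$ and $0$ for the other agents. Then $S\le Cm_N\lambda_N/N=C$, so $\|b_k\|_1\le C\lambda_N$. The controls $u_k=\ddot x_k-b_k$ therefore satisfy the stated bound, and $S_N$ is bounded.

We can now apply Proposition \ref{p-compact} with $Q_N=\{1,\dots,m_N\}$. Every subsequence of $\mu_N$ has a further subsequence converging to a curve represented by a trajectory with force $f$. This trajectory has $U=0$, by \eqref{fatou}. Lemma \ref{l-unique} identifies the limit.
\end{proof}

\section{The $\Gamma$-limits of the sparse control problems}

We recall the terminology of \cite{DM}. Functionals $F_N\colon\cX\to[0,\infty]$ \emph{$\Gamma$-converge} to $F$ if two conditions hold:
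\begin{enumerate}
\item $\liminf F_N(\mu_N)\ge F(\mu)$ whenever $\mu_N\to\mu$;
\item every $\mu$ has a \emph{recovery sequence} $\mu_N\to\mu$ with $\limsup F_N(\mu_N)\le F(\mu)$.
\end{enumerate}
We call them \emph{equi-coercive} if every sequence along which $F_N(\mu_N)$ stays bounded, with $N\to\infty$, has a convergent subsequence.

We begin with a prescribed set of controlled agents. Let $\mu_N^u$ be the empirical curve produced by the control $u$. With the convention $\inf\emptyset=\infty$, define
\begin{align*}
J_N(\mu)&=\inf\Big\{\frac{m_N}{N^2}\sum_{k=1}^{m_N}\|u_k\|_1:\ \mu_N^u=\mu,\ u_i=0\text{ for }i>m_N\Big\},\\
J(\mu)&=\inf\big\{\cE(f)^2:\ \mu^f=\mu\big\}.
\end{align*}

\begin{theorem}\label{t-few}
Assume {\rm(A)}, {\rm(I)}, $a\in L^2$ and $1\le m_N=o(N)$. Then the functionals $J_N$ are equi-coercive and $\Gamma$-converge to $J$ in $\cX$.
\end{theorem}

\begin{proof}
Take controls on the first $m_N$ agents for which $\frac{m_N}{N^2}\sum_kK_k$ is bounded. By \eqref{csm} and \eqref{omega}, $S_N$ is bounded. Proposition \ref{p-compact}, with $Q_N=\{1,\dots,m_N\}$, gives a subsequence along which $\mu_N\to\mu^f$. Proposition \ref{p-lower} and \eqref{csm} give
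\[
\cE(f)^2\le\liminf_{N\to\infty}\frac{m_N}{N^2}\sum_kK_k
\]
along it. This proves equi-coercivity. Applied to a subsequence realizing the lower limit, it also proves the $\liminf$ inequality. Recovery sequences are provided by Proposition \ref{p-realize}.
\end{proof}

For $d\ge2$ the limit is nontrivial for every initial distribution.

\begin{corollary}\label{c-sharp}
In the setting of Theorem \ref{t-few}, let $d\ge2$. There is a loop $\gamma$ with $\int f_\gamma(x)\,d\mu^0(x,v)\ne0$. Consequently there are $\delta>0$ and controls on $m_N$ agents, with total fuel $O(N^2/m_N)$, such that $\sup_tD(\mu_N(t),\bar\mu_N(t))\ge\delta$ for all large $N$. The order $N^2/m$ in Theorem \ref{t-influence} is therefore optimal.
\end{corollary}

\begin{proof}
The function $\alpha(y)=\int a(x-y)\,d\mu^0(x,v)$ is continuous and positive, and it vanishes at infinity. The first component of $\int f_\gamma\,d\mu^0$ is $\oint_\gamma\alpha\,dy_1$. Suppose this vanished for all circles parallel to the $(y_1,y_2)$-plane. Green's formula, applied to mollifications of $\alpha$, would then give $\partial_2\alpha=0$, which is impossible.

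Take the time-independent force $f=f_\gamma$ for a loop with nonzero integral. The interaction conserves the mean velocity, so the mean velocity of $\mu^f$ has derivative $\int f_\gamma\,d\mu^0\ne0$ at $t=0$, while that of $\bar\mu$ is constant. Thus $\mu^f\ne\bar\mu$ in $\cX$, and Proposition \ref{p-realize} gives the controls.
\end{proof}

We now allow every agent to be controlled, under the following assumption on the penalty.
\begin{itemize}
\item[(P)] The function $\psi\colon[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\psi(0)=0$.
\end{itemize}
Such a function is subadditive. Define
\begin{align*}
G_N(\mu)&=\inf\Big\{\frac1N\sum_{i=1}^N\psi(\|u_i\|_1):\ \mu_N^u=\mu\Big\},\\
G^\infty(\mu)&=\inf\big\{\EE\,\psi(\|U\|):\ Z\text{ has force }0\text{ and represents }\mu\big\}.
\end{align*}
For $a\in L^2$ and $0\le\kappa<\infty$, define also
\[
G^\kappa(\mu)=\inf\big\{\EE\,\psi(\|U\|)+\kappa\,\cE(f):\ Z\text{ has force }f\text{ and represents }\mu\big\}.
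\]
The functional $G^\infty$ is the expected limit described in the Introduction.

\begin{theorem}\label{t-concave}
Assume {\rm(A)}, {\rm(I)} and {\rm(P)}.
\begin{itemize}
\item[(i)] If $\psi(s)/\omega(s)\to\infty$ as $s\to\infty$, then the functionals $G_N$ are equi-coercive and $\Gamma$-converge to $G^\infty$ in $\cX$.
\item[(ii)] If $a\in L^2$ and $\psi(s)/\sqrt s\to\kappa\in(0,\infty)$, then they are equi-coercive and $\Gamma$-converge to $G^\kappa$ in $\cX$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: compactness and the $\liminf$ inequality.} Take controls with bounded cost, and pass to a subsequence along which the cost tends to its lower limit. In both cases $S_N$ is bounded. In case (i), condition \eqref{ui} holds with $Q_N=\emptyset$, and Proposition \ref{p-compact} gives the result.

In case (ii), put $T_N(M)=\frac1N\sum_{K_i>M}\omega(K_i)$. Along a further subsequence, $T_N(M)$ has a limit $T_\infty(M)$ for every integer $M$. These limits decrease to a number $T_*$. Choose $M_N\to\infty$ so slowly that $T_N(M_N)\to T_*$, and let
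\[
Q_N=\{i:K_i>M_N\}.
\]
Then $|Q_N|/N\le S_N/\omega(M_N)\to0$. The upper limit in \eqref{ui} equals $T_\infty(M)-T_*$, so \eqref{ui} holds. On $Q_N$ we have $\psi(K_i)\ge(\kappa-o(1))\sqrt{K_i}$. Propositions \ref{p-compact} and \ref{p-lower} give a convergent subsequence and a trajectory representing its limit, with
\[
\EE\,\psi(\|U\|)+\kappa\,\cE(f)\le\lim_{N\to\infty}\frac1N\sum_{i=1}^N\psi(K_i).
\]

\emph{Step 2: construction of a recovery sequence.} Let $Z$ be a trajectory with force $f$ that represents $\mu$ and has finite cost. In case (i), $f=0$. By a diagonal argument, it suffices to approximate $\mu$ with asymptotic cost at most that of $(Z,f)$.

Agent $1$ will produce the force. If $f\ne0$, it follows the path $y=y_N$ given by Proposition \ref{p-upper} for $m_N=1$. If $f=0$, it follows $y(t)=x_1^0+tv_1^0$. In both cases $\omega(A(y))\le CN$, and the fields $f_N=N^{-1}a(x-y)\dot y$ form a tame sequence converging to $f$.

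For the other agents, take independent copies $Z_2,Z_3,\dots$ of $Z$, and put $A_i=A(X_i)$. By Varadarajan's theorem \cite[Chapter 11]{Dudley} and the strong law of large numbers, we can fix a realization with the following properties:
\begin{itemize}
\item every $Z_i$ starts in the support of $\mu^0$ and satisfies \eqref{mf} and \eqref{UA};
\item the empirical measures of $(Z_i,A_i)$ converge narrowly to the law of $(Z,A(X))$;
\item the averages of $\psi(\|U_i\|)$, and those of $\omega(A_i)1_{\{A_i>M\}}$ for each integer $M\ge0$, converge to their expectations.
\end{itemize}
The last property makes $\omega(A_i)$ uniformly integrable under the empirical measures. By (I), for each $N$ we can relabel $Z_2,\dots,Z_N$ so that the mean distance between the initial point of $Z_i$ and the prescribed datum $(x_i^0,v_i^0)$ tends to zero.

Averaging $U_i$ over a short interval of past times gives $\tilde U_i\in W^{1,1}$ with
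\[
\tilde U_i(0)=0,\qquad\|\tfrac d{dt}\tilde U_i\|_1\le\|U_i\|,\qquad\|\tilde U_i-U_i\|_2\le1/N .
\]
For $i\ge2$ define
\begin{equation}\label{recov}
v_i(t)=v_i^0+\tilde U_i(t)+\int_0^t\Big(\EE'b[X_i,X']+\frac1Nb[X_i,y]\Big)\,ds,\qquad x_i(t)=x_i^0+\int_0^tv_i .
\end{equation}
By \eqref{pair} and \eqref{UA}, $A(x_i)\le C(1+A_i)$. Together with $x_1=y$, these paths solve \eqref{sys} with the controls $u_1=\ddot y-b_1$ and $u_i=\frac d{dt}\tilde U_i+r_i$, where
\begin{equation}\label{defect}
r_i=\Big(\EE'b[X_i,X']-\frac1N\sum_{j\ge2}b[x_i,x_j]\Big)+\frac1N\big(b[X_i,y]-b[x_i,y]\big).
\end{equation}
Again by \eqref{pair}, $\|r_i\|_1\le C(1+\omega(A_i))$.

\emph{Step 3: the defect vanishes.} By Skorokhod's theorem, with ties broken at random, there are random indices $i=i_N$, uniform on $\{2,\dots,N\}$, such that almost surely
\[
(Z_i,A_i,x_i^0,v_i^0)\to(Z,A(X),x^0,v^0).
\]
Here we have replaced $Z$ by a variable with the same law. Fix a sample point at which this convergence and \eqref{mf} hold.

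By \eqref{pair} and dominated convergence, $\EE'b[X_i,X']\to\EE'b[X,X']$ in $L^1$. Moreover,
\begin{equation}\label{split}
\frac1Nb[X_i,y]=f_N(\cdot,X_i)-\frac1Na(X_i-y)V_i .
\end{equation}
Lemma \ref{l-tame}, \eqref{recov} and \eqref{mf} now give $v_i\to V$ in $L^1$ and $x_i\to X$ uniformly. As at the end of the proof of Proposition \ref{p-compact}, it follows that $\mu_N\to\mu$ in $\cX$.

The sum over $j$ in \eqref{defect}, divided by $N-1$, is an expectation over an independent copy of $i_N$. Hence the first term of \eqref{defect} tends to zero in $L^1$, by \eqref{pair} and Vitali's theorem. By \eqref{split} and \eqref{tame}, the norm of the second term is at most
\[
C\|X_i-x_i\|_\infty+\frac1N\big(\|V_i\|_1+\|v_i\|_1\big)\to0,
\]
where $C$ may depend on the sample point. Thus $\|r_{i_N}\|_1\to0$ almost surely. Uniform integrability gives $\frac1N\sum_{i\ge2}\|r_i\|_1\to0$.

\emph{Step 4: the cost.} By subadditivity and Jensen's inequality,
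\[
\frac1N\sum_{i\ge2}\psi(\|u_i\|_1)\le\frac1N\sum_{i\ge2}\psi(\|U_i\|)+\psi\Big(\frac1N\sum_{i\ge2}\|r_i\|_1\Big)\to\EE\,\psi(\|U\|).
\]
For the first agent, \eqref{pair} gives $\|b_1\|_1\le C(1+\omega(A(y)))$. If $f=0$, then $\|u_1\|_1\le C$ and its cost vanishes. Otherwise $\|u_1\|_1\le N^2(\cE(f)^2+o(1))$, and therefore
\[
\limsup_{N\to\infty}\frac1N\psi(\|u_1\|_1)\le\kappa\,\cE(f).\qedhere
\]
\end{proof}

To pass to optimal control problems we make one more assumption.
\begin{itemize}
\item[(L)] The running cost $L\colon\cP(\R^{2d})\to[0,\infty)$ is bounded and narrowly continuous.
\end{itemize}

\begin{corollary}\label{c-opt}
Assume {\rm(L)}. Let $(F_N,F)$ be one of the pairs $(J_N,J)$, $(G_N,G^\infty)$, $(G_N,G^\kappa)$, under the corresponding hypotheses of Theorem \ref{t-few} or Theorem \ref{t-concave}. Then
\[
\lim_{N\to\infty}\inf_{\mu\in\cX}\Big\{\int_0^TL(\mu(t))\,dt+F_N(\mu)\Big\}=\min_{\mu\in\cX}\Big\{\int_0^TL(\mu(t))\,dt+F(\mu)\Big\}.
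\]
Every asymptotically minimizing sequence of empirical curves has a subsequence converging to a minimizer of the limit problem.
\end{corollary}

\begin{proof}
By dominated convergence, $\mu\mapsto\int_0^TL(\mu(t))\,dt$ is continuous on $\cX$. Adding it preserves $\Gamma$-convergence and equi-coercivity. The infima are bounded, since $u=0$ is admissible. Hence every subsequence of an asymptotically minimizing sequence has a cluster point $\mu^*$. Comparing with a recovery sequence for an arbitrary $\mu$ shows that $\mu^*$ is a minimizer and that the infima converge to its value.
\end{proof}

\begin{remark}
In case (i) of Theorem \ref{t-concave}, Corollary \ref{c-opt} also holds for the velocity variance $L(\mu)=\frac12\iint|v-v'|^2\,d\mu\,d\mu$, the usual measure of consensus \cite{CFPT}. This function is narrowly lower semicontinuous, which suffices for the $\liminf$ inequality. If $\int_0^TL(\mu)\,dt<\infty$, then $\EE\|V\|_2^2<\infty$. In Step 2 we may then also require the law of large numbers for $V_i\in L^2$ and for $\|V_i\|_2^2$. Since $f=0$, comparing \eqref{recov} with \eqref{mf} gives $\frac1N\sum_{i\ge2}\|v_i-V_i\|_2^2\to0$. Hence the running cost converges along the recovery sequence.
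\end{remark}

\section{The critical exponent}

We now take the rate \eqref{csrate} and the penalty $\psi(s)=s^p$, with $p_c$ as in \eqref{pc}.

\begin{theorem}\label{t-critical}
Let $d\ge2$, $a(r)=(1+r^2)^{-\beta}$ with $\beta>0$, and $\psi(s)=s^p$ with $0<p\le1$.
\begin{itemize}
\item[(i)] If $p>p_c$, then $G_N$ $\Gamma$-converges to $G^\infty$ for all initial data satisfying {\rm(I)}. The functional $\int_0^TL\,dt+G^\infty$ has a minimizer for every $L$ satisfying {\rm(L)}.
\item[(ii)] If $p\le p_c$ and all agents start at rest at the origin, then $G_N$ does not $\Gamma$-converge to $G^\infty$, and $G^\infty$ is not lower semicontinuous.
\item[(iii)] Let $p<p_c$, take the initial data of {\rm(ii)}, and let $L(\mu)=\int\min\{1,|v-\bar v|\}\,d\mu$ for some $\bar v\ne0$. Then the infima \eqref{introp} tend to zero, even if only one agent may be controlled, and $\int_0^TL\,dt+G^\infty$ has no minimizer.
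\end{itemize}
\end{theorem}

\begin{proof}
As $s\to\infty$, the function $\omega(s)$ is of order $\sqrt s$ if $\beta>1/4$, of order $\sqrt{s\log s}$ if $\beta=1/4$, and of order $s^{1-2\beta}$ if $\beta<1/4$. Statement (i) thus follows from Theorem \ref{t-concave} and Corollary \ref{c-opt}.

Now let all agents start at rest at the origin. Choosing an agent at random turns any solution of \eqref{sys} into a mean-field trajectory with force $0$. Hence
\begin{equation}\label{below}
G^\infty\le G_N\qquad\text{for every }N .
\end{equation}
For $x\in W^{2,1}$ with $x(0)=\dot x(0)=0$, let $\delta[x]\in\cX$ be the curve $t\mapsto\delta_{(x(t),\dot x(t))}$. A trajectory with force $0$ that represents $\delta[x]$ has $V=\dot x$ almost surely. Its interaction term vanishes, so $U=\dot x$. Therefore
\begin{equation}\label{dirac}
G^\infty(\delta[x])=\|\ddot x\|_1^p .
\end{equation}

We shall construct two families of such curves $\delta[x]$, each obtained as a limit of empirical curves with only agent $1$ controlled.
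\begin{itemize}
\item[(a)] For small $\eps>0$, a curve with $\|\ddot x\|_1\ge\eps/C$ and $\limsup_N\frac1N\|u_1\|_1^{p_c}\le C\eps$.
\item[(b)] For small $\tau>0$, a curve with $|\dot x-\bar v|\le C\tau$ on $[\tau,T]$ and $\limsup_N\frac1N\|u_1\|_1^{p_c}<\infty$.
\end{itemize}
The constants $C$ are independent of $\eps$ and $\tau$.

These families prove the theorem. Let $p\le p_c$. Since $p<1$, we have $C\eps<(\eps/C)^p$ for small $\eps$. By (a) and \eqref{dirac},
\[
\limsup_{N\to\infty}G_N(\mu_N)<G^\infty(\delta[x]).
\]
Together with \eqref{below}, this proves (ii).

If $p<p_c$, the control cost in (b) tends to zero and the running cost has limit $O(\tau)$. Thus the infima \eqref{introp} tend to zero. By \eqref{below}, the infimum of $\int_0^TL\,dt+G^\infty$ is zero as well. A trajectory with force $0$ and zero running cost has $V=\bar v$, hence no interaction, and so $U=\bar v$. Its control cost is $|\bar v|^p>0$. The infimum is therefore not attained, which proves (iii).

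\emph{Construction for $\beta>1/4$.} Here $a\in L^2$ and $p_c=1/2$. By Corollary \ref{c-sharp} there is a loop with $f_\gamma(0)\ne0$. For our initial data, $\mu^f=\delta[x]$, where $\ddot x=f(t,x)$. Proposition \ref{p-realize}, with $m_N=1$, approximates this curve with
\[
\limsup_{N\to\infty}\frac1N\|u_1\|_1^{1/2}\le\cE(f).
\]
For (a), take $f=\eps f_\gamma$. Then $\cE(f)\le\eps\sqrt T\,c(\gamma)$ and $\|\ddot x\|_1=\eps T|f_\gamma(0)|+O(\eps^2)$.

For (b), rotate $\gamma$ about the origin and choose $\theta>0$ so that $\theta f_\gamma(0)=\bar v$. Take $f=\theta\tau^{-1}1_{[0,\tau]}(t)f_\gamma(x)$, which has finite cost $\cE(f)$. On $[0,\tau]$ we have $|\dot x|\le C$ and $|x|\le C\tau$. Since $f_\gamma$ is Lipschitz, $\dot x=\bar v+O(\tau)$ on $[\tau,T]$.

\emph{Construction for $\beta\le1/4$.} Here $p_c=1-2\beta$, and the controlled agent is sent far away along a line. Let $e$ be a unit vector, and let $\chi\in C^2([0,T])$ be nondecreasing with $\chi(0)=\dot\chi(0)=0$. Prescribe
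\[
x_1(t)=N^{1/p_c}\chi(t)\,e .
\]
By Proposition \ref{p-apriori}, $\|b_1\|_1\le C(1+\omega(\|\ddot x_1\|_1))=o(N^{1/p_c})$. Therefore
\[
\lim_{N\to\infty}\frac1N\|u_1\|_1^{p_c}=\|\ddot\chi\|_1^{p_c}.
\]
By uniqueness, all the other agents share one trajectory $\xi_N(t)e$. Their equation integrates to
\[
\dot\xi_N=\frac1N\mathcal A\big(N^{1/p_c}\chi-\xi_N\big),\qquad\mathcal A(r)=\int_0^ra(|s|)\,ds .
\]
We have $|\mathcal A(r)|\le|r|^{p_c}/p_c$, so $|\dot\xi_N|\le C(1+|\xi_N|)$. Hence $\xi_N$ and $\dot\xi_N$ are uniformly bounded. Since $\mathcal A(r)\sim r^{p_c}/p_c$ as $r\to\infty$, it follows that $\dot\xi_N\to\chi^{p_c}/p_c$ pointwise. Thus $\mu_N\to\delta[x]$ in $\cX$, where
\[
\dot x=\frac{\chi^{p_c}}{p_c}\,e .
\]
For (a), take $\chi(t)=\eps^{1/p_c}t^2$. Then $\|\ddot x\|_1=\eps T^{2p_c}/p_c$ and $\|\ddot\chi\|_1^{p_c}=\eps(2T)^{p_c}$. For (b), take $e=\bar v/|\bar v|$ and let $\chi$ increase smoothly to the constant value $(p_c|\bar v|)^{1/p_c}$, reached at time $\tau$.
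\end{proof}

\begin{remark}
For $p=1$ and every $\beta>0$, concentrated controls leave no trace in the limit. This confirms the heuristic of \cite{FPR} for Cucker--Smale alignment, and \eqref{pc} marks where it stops being valid. All the kernels considered here satisfy the growth and regularity hypothesis of \cite{FPR}, and $p_c\to1$ as $\beta\to0$. Hence no exponent $p<1$ gives the expected limit for that whole class of kernels.
\end{remark}

\section{Appendix}

We prove the properties of tame sequences that were used above.

\begin{lemma}\label{l-tame}
Every tame sequence of fields has a convergent subsequence. If $(f_N)$ is tame, $f_N\rightharpoonup f$, and continuous curves $X_N$ converge uniformly to $X$, then
\[
\int_0^tf_N(s,X_N(s))\,ds\to\int_0^tf(s,X(s))\,ds\qquad\text{uniformly for }t\in[0,T].
\]
\end{lemma}

\begin{proof}
By a diagonal argument, along a subsequence $g_N$ converges weakly in $L^2(0,T)$ to some $g$, and $f_N(\cdot,\xi)$ converges weakly to some $f(\cdot,\xi)$ for each $\xi\in\Q^d$. For rational $x,x',r$, the inequalities \eqref{tame} define closed convex sets, so they hold for $f$ and $g$ almost everywhere. Hence $f$ extends to a field that satisfies \eqref{tame} with $g$. This proves the first claim.

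If $f_N\rightharpoonup f$, the primitives identify every weak cluster point. Thus $f_N(\cdot,\xi)\to f(\cdot,\xi)$ weakly in $L^2$ for rational $\xi$, and $f$ satisfies \eqref{tame} with some $g\in L^2$.

Given $\eps\in(0,1)$, choose a step function $\tilde X$ with values in $\Q^d$ and $\|X-\tilde X\|_\infty\le\eps$. By \eqref{tame}, replacing $X_N$ and $X$ by $\tilde X$ changes the two integrals by at most $C\eps$ for large $N$. Along $\tilde X$ the integrals converge for each $t$, by weak convergence. This gives pointwise convergence in $t$. The integrands are bounded in $L^2$, so the integrals are equicontinuous and the convergence is uniform.
\end{proof}

\end{document}
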